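# A Short Proof of a Corrected Consistency Bound for Resolution-Wise Regression

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Resolution-wise regression estimates a conditional histogram by fitting penalized logistic regressions and projecting the fitted means onto those of a probability vector. We give a short, self-contained proof of its main consistency bound, due to Li et al. (2022), under the original logistic model and the original compatibility, boundedness and localization assumptions. The proof uses no oracle inequality. It requires two conditions that the original proof uses without stating: the empirical process must be controlled in every regression, and the projected probabilities must stay away from zero and one. Counterexamples show that the statement is false if either condition is omitted. Given the first condition, the second is automatic whenever the last term of the published bound is at most 6. Under these conditions we recover the published inequality with its constants, and we improve its last term from first to second order in the estimation error.

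**KEYWORDS** Binary expansion; Compatibility condition; Convexity; Excess risk; Lasso

## 1. Introduction

Suppose that the range of a response $Y$ is cut into $N=2^{d_Y}$ cells, labeled by the first $d_Y$ binary digits of its probability integral transform. When the digits are coded as signs, their nonempty products $B_{(1)},\dots,B_{(N-1)}$ are called resolutions. Li et al. (2022) model them by

$$\log\frac{P(B_{(m)}=1\mid A)}{P(B_{(m)}=-1\mid A)}=f_m^0(A)=A^T\beta_m^0,\qquad m=1,\dots,N-1,\tag{1}$$

where $A$ is a vector of sign patterns built from the predictors. They estimate each $\beta_m^0$ by the lasso and convert the fits into cell probabilities $\hat p$ by an $\ell_1$ projection.

Their main result is their Theorem 3, repeated in their appendix as Theorem 4. In notation recalled below, it asserts that on an event $\mathcal T_m$,

$$\mathcal E_m\big(g(H_{m+1}\hat p)\big)+\lambda_m\|\hat\beta_m-\beta_m^0\|_1\le 6\mathcal E_m(f_m^0)+\frac{16\lambda_m^2s_m}{c_m\phi_m^2}+\frac{32\lambda Ks2^{d_Y}}{c\phi^2}.\tag{2}$$

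The only earlier argument for (2) that we know is the original one. It invokes a margin lemma and the oracle inequality for convex losses of Bühlmann and van de Geer (2011, chap. 6), which builds on van de Geer (2008). It then splits the risk into the risk of the lasso and the cost of projecting, and bounds the latter with a Lipschitz constant. Most of the work lies inside the oracle inequality. A compact version of that inequality appears in van de Geer (2012), but on a different event, which controls the empirical process at every radius.

Our proof rests on the observation that the risk of the lasso is never needed. The excess risk after projection is a Kullback–Leibler divergence, so it can be bounded directly by a squared error of means. It is therefore enough to locate $\hat\beta_m$, and this takes one sign check on one $\ell_1$ sphere. We choose the radius so that the penalty settles every point outside the compatibility cone, while curvature settles every point inside it. This removes the oracle inequality, the splitting of the risk and the Lipschitz estimate for the risk.

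The individual tools are known. Trapping a convex minimizer inside a sphere is the method of Hjort and Pollard (1993); see van de Geer (2008) and Negahban et al. (2012) for convexity arguments in penalized problems. We keep from Li et al. (2022) the comparison of the projection with the true probability vector, a device that Barak et al. (2007) used for contingency tables. The bound of Kullback–Leibler divergence by $\chi^2$ divergence is classical (Tsybakov 2009, chap. 2).

Read literally, the published theorem is false, so we prove it with two corrections.

1. The original proof applies the oracle inequality to all $N-1$ regressions. The event must therefore be $\bigcap_k\mathcal T_k$ rather than $\mathcal T_m$.
2. Its Lipschitz constant is computed for probabilities bounded away from zero and one, and is then applied to the projected probabilities. These need not satisfy such a bound.

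We assume a weaker form of the second tacit condition, and show that it holds automatically when the last term of (2) is at most 6.

Section 2 recalls the estimator, and Section 3 states the theorem. Section 4 shows that neither correction can be omitted. Section 5 concludes, and the proofs are in the Appendix.

## 2. Methodology

We follow the conventions of the appendix of Li et al. (2022). Write $P$ for the law of an observation and $P_n$ for the empirical law of the sample. Inequalities between functions of $A$ are meant at every point of its finite support.

### 2.1. Logistic Regressions for the Resolutions

Let $A\in\{-1,1\}^r$ collect the patterns retained by screening. As in the original theorem, model (1) holds for these patterns. Put

$$e_m=\mathbb E(B_{(m)}\mid A),\qquad g(u)=\log\frac{1+u}{1-u},\qquad g(\pm1)=\pm\infty.$$

Then $f_m^0=g(e_m)$ and $e_m=\tanh(f_m^0/2)$. The loss and the excess risk are

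$$\rho_{m,f}=\log\{1+\exp(-B_{(m)}f(A))\},\qquad \mathcal E_m(f)=P(\rho_{m,f}-\rho_{m,f_m^0}).$$

In particular, the term $\mathcal E_m(f_m^0)$ in (2) is zero. Let $\hat\beta_m$ be any minimizer of the convex function

$$L_m(\beta)=P_n\rho_{m,A^T\beta}+\lambda_m\|\beta\|_1,$$

and set $\hat e_m=\tanh(A^T\hat\beta_m/2)$.

### 2.2. From Resolution Means to Cell Probabilities

For a probability vector $p$ on $\{-1,1\}^{d_Y}$, the Hadamard transform $Hp$ lists the number 1 followed by the means of the resolutions under $p$. The true conditional cell probabilities $p^0$ thus satisfy $Hp^0=(1,e_1,\dots,e_{N-1})^T$.

Put $\hat E=(1,\hat e_1,\dots,\hat e_{N-1})^T$. At each value of $A$, let $\hat p$ be any solution of

$$\min_p\|Hp-\hat E\|_1\quad\text{subject to}\quad p_i\ge0,\ \ \sum_ip_i=1.\tag{3}$$

We write $u_m=H_{m+1}\hat p\in[-1,1]$ for the projected mean of the $m$th resolution.

## 3. Theoretical Studies

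Let $S_m$ be the support of $\beta_m^0$ and $s_m=|S_m|$. Let $\|\cdot\|$ denote the $L_2(P)$ norm. For positive constants $\phi_m,\varepsilon_m,\eta_m,\lambda_m^0$, define

$$c_m=\Big(1+\frac{\exp(\eta_m)}{\varepsilon_m}\Big)^{-2},\qquad a_m=\frac{\lambda_ms_m}{c_m\phi_m^2},\qquad M_m=\frac{4\lambda_ma_m}{\lambda_m^0}.$$

**Assumption I (compatibility).** We have $s_m\ge1$, and $\|h_{S_m}\|_1^2\le s_m\|A^Th\|^2/\phi_m^2$ whenever $\|h_{S_m^c}\|_1\le3\|h_{S_m}\|_1$.

**Assumption II (boundedness).** $\varepsilon_m\le P(B_{(m)}=1\mid A)\le1-\varepsilon_m$.

**Assumption III (localization).** $|A^Th|\le\eta_m$ whenever $\|h\|_1\le M_m$.

These are Assumptions 3–5 of Li et al. (2022), together with $s_m\geq 1$, which follows from the variance lower bound in their Assumption 2. Their event is

$$\mathcal T_m=\Big\{\sup_{\|h\|_1\le M_m}\big|(P_n-P)(\rho_{m,f_m^0+A^Th}-\rho_{m,f_m^0})\big|\le4\lambda_ma_m\Big\}.$$

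Let $\lambda,s$ be the maxima of $\lambda_m,s_m$ over $m$, and let $c,\phi,\varepsilon$ be the minima of $c_m,\phi_m,\varepsilon_m$. Put

$$a=\frac{\lambda s}{c\phi^2}\ge\max_ma_m,\qquad K_0=\frac1{2\varepsilon}.$$

The right side of (2) is then $16\lambda_ma_m+32KNa$. The constant $K$ in the original proof simplifies to $K_0$.

**Theorem 1.** *Suppose that model (1), Assumptions I–III and $\lambda_k\ge8\lambda_k^0$ hold for every resolution $k$. On $\bigcap_k\mathcal T_k$, the following hold for every $m$.*

*(a) $\|\hat\beta_m-\beta_m^0\|_1\le8a_m$ and $|u_m-e_m|\le4Na$.*

*(b) For every $K>0$ such that*

$$1-u_m^2\ge\frac1{4K},\tag{4}$$

*we have*

$$\mathcal E_m(g(u_m))+\lambda_m\|\hat\beta_m-\beta_m^0\|_1\le8\lambda_ma_m+32KNa\,\min\{1,2Na\}.\tag{5}$$

*In particular, (2) holds.*

*(c) Condition (4) holds with $K=K_0$ if either $32K_0Na\le6$ or $|u_m|\le1-2\varepsilon_m$.*

The second alternative in (c) is the condition used tacitly in the original proof. Theorem 1 therefore covers every case to which that proof applies, with the same constant. The first alternative assumes nothing about the projection. It leaves out only cases in which the right side of (2) exceeds 6, whereas the constant predictor $f=0$ already has excess risk at most $\log2$.

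For fixed $d_Y$ and $\varepsilon$, the first alternative holds for all small $a$. The last term of (5) is then $64K_0N^2a^2$, while that of (2) is of order $a$. Passing to $\bigcap_k\mathcal T_k$ costs a union bound over $N-1$ events.

The theorem is deterministic, so the retained patterns may depend on the data. Each regression may also use its own subset of patterns containing $S_m$; in the proof, one restricts $h$ to that subset. The screening assumptions of Li et al. (2022) concern which patterns are retained. Once (1) holds for those patterns and $s_m\ge1$, they have no further role.

## 4. Counterexamples

This section is not needed for the proof of Theorem 1. Take $d_Y=4$, write $B=(B_1,\dots,B_4)$ for the signs of the response, and let $m$ index the resolution $B_4$.

Let $p^*$ put mass $1/2$ on $\mathbf 1=(1,1,1,1)$, and mass $1/6$ on each point obtained from $\mathbf 1$ by changing one of its first three signs. If resolution $k$ contains $j$ of the first three signs, its mean under $p^*$ is $v_k=1-j/3$. Hence

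$$v_m=1,\qquad 0\le v_k\le2/3\ \ (k\ne m),\qquad \sum_{k\ne m}v_k=6.$$

**Example 1 (projection onto the boundary).** Let $x$ be uniform on $\{-1,1\}^4$, and let $A_1,\dots,A_{15}$ be its nonempty products, indexed like the resolutions. Put $B_i=x_i\xi_i$, where $\xi$ is independent of $x$ and has law

$$(1-\tau)p^*+\tau\big(\tfrac34\delta_{\mathbf 1}+\tfrac14\mathrm{Uniform}\big).$$

Here $\tau>0$ is small and rational. Take a sample with $P_n=P$.

**Example 2 (errors from the other regressions).** Let $x$ be uniform on $\{-1,1\}^3$ and $A=(x_1,x_2,x_3,x_1x_2,x_1x_3,x_2x_3)^T$. Define three laws of $(x,B)$.

- Under $U$, $B$ is uniform and independent of $x$.
- Under $Q$, the conditional probability of $B=b$ is $\frac1{16}\{1+\frac{x_1}{15}\sum_kb_{(k)}\}$.
- Under $V$, $B=(x_1\xi_1,x_2\xi_2,x_3\xi_3,x_1x_2x_3)$, with $\xi\sim p^*$ independent of $x$.

With $\tau=1/28$, let $P=(1-\tau)U+\tau Q$, and take a sample with $P_n=(1-\tau)V+\tau Q$.

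Both empirical laws have rational masses and are supported within the support of $P$. They therefore occur with positive probability for arbitrarily large $n$. In both samples, $x$ and $B$ have exactly uniform marginals, as they would after a rank transformation.

**Proposition 1.** *In both examples, model (1), Assumptions I–III and $\lambda_k=8\lambda_k^0$ hold for all $k$, with constants that can be chosen so that the following is true for every solution of (3).*

*(a) In Example 1, all the events $\mathcal T_k$ occur, but $\mathcal E_m(g(u_m))=\infty$. Thus (2) fails for every $K$.*

*(b) In Example 2, $\mathcal T_m$ occurs, but $\mathcal E_m(g(u_m))$ stays bounded away from zero as $\lambda\to0$. Thus (2) fails for each fixed $K$ and all small $\lambda$, even though $32K_0Na\to0$.*

These examples contradict the finite-sample statement as printed. They do not contradict consistency in probability.

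## 5. Conclusion

With its two tacit conditions made explicit, the consistency bound for resolution-wise regression follows from a sign check on a sphere, feasibility of the true cell probabilities, and the inequality $\log y\le y-1$. The same argument gives a second-order bound on the excess risk. It also shows that the condition on the projected probabilities can be dropped once the estimation error is small.

## Appendix

**Proof of Theorem 1.**

*(1) The coefficients.* Fix $m$, and take any $h$ with $\|h\|_1=8a_m$. Since $M_m\ge32a_m$, both Assumption III and $\mathcal T_m$ apply to $h$.

Given $A$, the expected loss of a prediction $t$ is $\log\{2\cosh(t/2)\}-e_mt/2$. Its derivative vanishes at $t=f_m^0$. Its second derivative is $w/(1+w)^2$ with $w=\exp|t|$, which decreases in $w\ge1$. Between $f_m^0$ and $f_m^0+A^Th$, Assumptions II and III give $w\le\exp(\eta_m)/\varepsilon_m$. The second derivative there is thus at least $c_m\exp(\eta_m)/\varepsilon_m\ge2c_m$, as $\varepsilon_m\le1/2$. By Taylor's formula, $\mathcal E_m(f_m^0+A^Th)\ge c_m\|A^Th\|^2$.

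Put $z=\|h_{S_m}\|_1$. The triangle inequality gives $\|\beta_m^0+h\|_1-\|\beta_m^0\|_1\ge8a_m-2z$. On $\mathcal T_m$, replacing $P$ by $P_n$ costs at most $4\lambda_ma_m$, so

$$L_m(\beta_m^0+h)-L_m(\beta_m^0)\ge c_m\|A^Th\|^2+2\lambda_m(2a_m-z).$$

If $z<2a_m$, the right side is positive. If $z\ge2a_m$, then $\|h_{S_m^c}\|_1=8a_m-z\le3z$, and Assumption I gives

$$c_m\|A^Th\|^2\ge\lambda_mz^2/a_m\ge2\lambda_mz.$$

The right side is again positive. So $L_m$ exceeds $L_m(\beta_m^0)$ on the whole sphere. By convexity, $L_m\le L_m(\beta_m^0)$ on the segment from $\beta_m^0$ to $\hat\beta_m$. This segment cannot meet the sphere, and hence $\|\hat\beta_m-\beta_m^0\|_1<8a_m$.

*(2) The projection.* The patterns are signs and $\tanh(t/2)$ is $\frac12$-Lipschitz, so step (1) gives $|\hat e_k-e_k|\le4a$ for every $k$. Since $p^0$ is feasible in (3),

$$|u_m-e_m|\le\|H\hat p-\hat E\|_1+4a\le\|Hp^0-\hat E\|_1+4a\le4Na.$$

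This proves (a). Under either alternative in (c), we now have $|u_m|\le1-\varepsilon/2$; for the first, use $|e_m|\le1-2\varepsilon$ and $4Na\le3\varepsilon/2$. Then $1-u_m^2\ge\varepsilon/2=1/(4K_0)$, which proves (c).

*(3) The risk.* Assume (4), and write $b=B_{(m)}$. By $\log y\le y-1$ and $b^2=1$,

$$\rho_{m,g(u_m)}-\rho_{m,f_m^0}=\log\frac{1+be_m}{1+bu_m}\le\frac{(e_m-u_m)(b-u_m)}{1-u_m^2}.$$

Take expectations, using $\mathbb E(b\mid A)=e_m$ and $|e_m-u_m|\le\min\{2,4Na\}$:

$$\mathcal E_m(g(u_m))\le P\,\frac{(e_m-u_m)^2}{1-u_m^2}\le32KNa\min\{1,2Na\}.$$

Adding $\lambda_m\|\hat\beta_m-\beta_m^0\|_1\le8\lambda_ma_m$ gives (5). ∎

The rest of the Appendix concerns only the counterexamples.

**Lemma 1.** *In the notation of Section 4, let $D=\sum_{k\ne m}|\hat e_k-v_k|$. Every solution of (3) satisfies $1-u_m\le2D$.*

*Proof.* The function

$$W(b)=(1+b_4)(b_1+b_2+b_3-b_1b_2b_3)$$

is a signed sum of eight distinct resolutions other than $b_4$. Its second factor equals $2\,\mathrm{sign}(b_1+b_2+b_3)$. Its mean is therefore 4 under $p^*$ and at most $2(1+u_m)$ under $\hat p$. It follows that $\sum_{k\ne m}|u_k-v_k|\ge2(1-u_m)$, and so

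$$(u_m-\hat e_m)+2(1-u_m)-D\le\|H\hat p-\hat E\|_1\le\|Hp^*-\hat E\|_1=1-\hat e_m+D.$$

Rearranging gives the claim. ∎

**Proof of Proposition 1.** In both examples the patterns are orthonormal under $P$ and $P_n$, so the empirical risks are strictly convex. As shown below, each $e_k$ is a nonzero multiple of one pattern. Thus model (1) and Assumption I hold with $s_k=\phi_k=1$. Take $\eta_k=1$ and $\lambda_k^0=\lambda_k/8$. Then $M_k=32\lambda_k/c_k$, and Assumption III holds whenever $\lambda_k\le c_k/32$.

*(a)* Here $e_k=\mu_kA_k$, where $\mu_k=(1-\tau)v_k+3\tau/4>0$. Assumption II holds with $\varepsilon_m=\tau/8$, and with $\varepsilon_k=1/8$ for $k\ne m$. Set

$$\lambda_k=(\mu_k-v_k)/2\in(0,3\tau/8],\qquad k\ne m.$$

For these $k$, the constant $c_k$ does not depend on $\tau$, so $\lambda_k\le c_k/32$ once $\tau$ is small. Then set $\lambda_m=c_m/32$. Since $P_n=P$, every $\mathcal T_k$ occurs.

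In regression $k$, put the coefficient $g(\mu_k-2\lambda_k)\ge0$ on $A_k$ and zero elsewhere. The fitted mean is $(\mu_k-2\lambda_k)A_k$, so the $j$th partial derivative of the risk is

$$-\lambda_kP(A_jA_k)=-\lambda_k1\{j=k\}.$$

This is the subgradient condition for a minimum of $L_k$, and the minimum is unique. At $x=\mathbf 1$ we therefore have $\hat e_k=v_k$ for all $k\ne m$, and Lemma 1 forces $u_m=1$. But $P(B_4=-1\mid x=\mathbf 1)=\tau/8>0$, so the excess risk is infinite.

*(b)* Here $e_k=\theta x_1$ for all $k$, where $\theta=\tau/15=1/420$. Take $\varepsilon_k=1/4$ and a common small $\lambda_k=\lambda$. For $f=A^T\beta$,

$$\rho_{m,f}=\log\{2\cosh(f/2)\}-B_4f/2.$$

The law of $x$ is the same under $U$ and $V$, and $B_4$ is orthogonal to every pattern under both. Hence $(P_n-P)\rho_{m,f}=0$, and $\mathcal T_m$ occurs for every $\lambda$.

For $k\ne m$, the conditional mean of $B_{(k)}$ under $V$ is $v_kA_{j(k)}$ for some pattern $A_{j(k)}$. (If the resolution contains all of $B_1,B_2,B_3$, then $v_k=0$ and any pattern will do.) Its conditional mean under $P_n$ is therefore

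$$w_k=(1-\tau)v_kA_{j(k)}+\theta x_1\in(-1,1).$$

An odd function of two signs is a linear combination of them, so $g(w_k)=A^T\tilde\beta_k$ for some $\tilde\beta_k$. This vector is the unique minimizer of the unpenalized empirical risk. The inequality $L_k(\hat\beta_k)\le L_k(\tilde\beta_k)$ shows that $\|\hat\beta_k\|_1\le\|\tilde\beta_k\|_1$, and that the empirical risk of $\hat\beta_k$ tends to the minimum as $\lambda\to0$. Hence $\hat e_k\to w_k$.

At $x=(1,1,1)$ it follows that

$$D\to\sum_{k\ne m}|\theta-\tau v_k|\le14\theta+6\tau<\tfrac14.$$

By Lemma 1, $u_m\ge1/2$ at this point for all small $\lambda$, while $e_m=1/420$. The point has probability $1/8$, and the conditional excess risk is nonnegative elsewhere. So $\mathcal E_m(g(u_m))$ is bounded below by a positive constant, while the right side of (2) tends to zero. ∎

Both examples also satisfy the screening assumptions of Li et al. (2022), with patterns of unit variance. Each active pattern has a fixed nonzero covariance with its resolution, and each $f_k^0$ has a fixed positive variance. Moreover, every listed pattern has a fixed nonzero empirical correlation with some resolution, so their screening rule retains all of them for large $n$.
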